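# A Short Proof of the Huy–Hien–Anh Strong Convergence Theorem for the Split Variational Inequality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huy, Hien and Anh proved that a self-adaptive Halpern subgradient extragradient method converges strongly to the solution of a split variational inequality problem nearest to the starting point. They assume that the problem is solvable and that both mappings are Lipschitz continuous and pseudomonotone and satisfy a weak upper semicontinuity condition. We give a short, self-contained proof of this theorem in full. It rests on a dichotomy: either an iteration contracts the error, or it has small residuals and lands almost inside the ball about the starting point that touches the solution set. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no separate treatment of monotone and nonmonotone error sequences.

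**Keywords** Split variational inequality problem · Halpern iteration · Subgradient extragradient method · Strong convergence · Pseudomonotone mapping

**Mathematics Subject Classification (2020)** 47J25 · 47J20 · 65K15

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and mappings $F_i:\mathcal H_i\to\mathcal H_i$, $i=1,2$. We write

$$\operatorname{Sol}(C,F)=\{q\in C:\langle F(q),c-q\rangle\ge0\ \ \forall c\in C\}$$

for the solution set of a variational inequality. The split variational inequality problem (SVIP) of Censor, Gibali and Reich [6] asks for a point of

$$\Omega=\{q\in\operatorname{Sol}(C,F_1):Aq\in\operatorname{Sol}(Q,F_2)\}.$$

The case $F_1=0$, $F_2=0$ is the split feasibility problem of Censor and Elfving [4].

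For a single variational inequality, Censor, Gibali and Reich [5] replaced the second projection in Korpelevich's extragradient method [10] by a projection onto a half-space. Kraikaew and Saejung [11] obtained strong convergence by adding Halpern's anchoring step [8],

$$x^{n+1}=\alpha_nx^0+(1-\alpha_n)t^n,$$

where $t^n$ is the output of the unanchored iteration. Huy, Hien and Anh [9] extended this scheme to the SVIP, using adaptive step sizes of the kind found in [17]. Their main theorem says that $x^n\to x^*=P_\Omega(x^0)$ if $\Omega\neq\emptyset$ and the mappings satisfy the pseudomonotonicity and continuity assumptions $(A_1)$–$(A_4)$ of Section 3.

The difficulty in such theorems is that the error $a_n=\|x^n-x^*\|^2$ need not decrease. The arguments known to us first bound the iterates and then proceed in one of three ways.

- The proof in [9] distinguishes whether or not $\{a_n\}$ eventually decreases. It runs a weak compactness argument in each case, and uses Maingé's lemma [12] in the second.
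- The case distinction can be delegated to a lemma on real sequences, such as that of Saejung and Yotkaew [14], or to a general convergence theorem, such as that of Aoyama, Kimura and Kohsaka [1]. The work then moves into the cited result. A recent finite-dimensional treatment [2, Section 3.1] also goes through a scalar lemma.
- One can write $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, with the residuals divided by $\alpha_n$ absorbed into $b_n$. After disposing of the possibility $b_n\to-\infty$, one proves $\limsup b_n\le0$ along an extremal subsequence and applies Xu's lemma [16, Lemma 2.5]. This device is known from the literature on split problems (cf. [15]).

Here we look only at the indices for which $a_{n+1}>(1-\alpha_n)a_n$, and we retain the negative term $-\alpha_n(1-\alpha_n)\|t^n-x^0\|^2$ in the expansion of $a_{n+1}$. At these indices a single inequality, (7) below, gives boundedness, vanishing residuals, and the norm bound that turns weak convergence into strong convergence. At all other indices the error contracts by definition.

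This use of (7) is the contribution of the note, and it builds on known ideas. Selecting the indices where descent fails is Maingé's idea, with a different threshold. Dividing the residuals by $\alpha_n$ comes from the third approach above. The passage from weak to strong convergence by means of a ball about $x^0$ is standard for Haugazeau-type hybrid methods [3, 13]. Our two lemmas are also essentially known, and we prove them in full.

Section 2 contains these lemmas, and Section 3 the algorithm and the convergence proof. Section 4 illustrates the dichotomy on an example that can be solved exactly.

## 2 Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection $z=P_C(x)$ is characterized by

$$z\in C,\qquad\langle x-z,c-z\rangle\le0\quad\forall c\in C.\tag{1}$$

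For $a,b\in\mathcal H$ and $\alpha\in\mathbb R$,

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2,\tag{2}$$

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\tag{3}$$

We also use the basic facts about weak convergence. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

**Definition 1.** A mapping $F:\mathcal H\to\mathcal H$

(i) is *monotone on $C$* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$;

(ii) is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$;

(iii) has *property* (W) *on $C$* if, whenever $c\in C$, $y^n\rightharpoonup\bar y$ and $z^n\rightharpoonup\bar z$ in $\mathcal H$,

$$\limsup_{n\to\infty}\langle F(y^n),c-z^n\rangle\le\langle F(\bar y),c-\bar z\rangle.$$

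The first lemma is the pseudomonotone form of Minty's lemma (see [7]). In the main theorem it serves only to make $P_\Omega$ well defined.

**Lemma 1.** *If $F$ is continuous and pseudomonotone on $C$, then*

$$\operatorname{Sol}(C,F)=\{q\in C:\langle F(c),c-q\rangle\ge0\ \ \forall c\in C\}.$$

*In particular, $\operatorname{Sol}(C,F)$ is closed and convex.*

*Proof.* Pseudomonotonicity gives the inclusion $\subset$. If $q$ belongs to the right-hand side and $c\in C$, testing with $q+s(c-q)$ gives $\langle F(q+s(c-q)),c-q\rangle\ge0$ for $0<s\le1$. Letting $s\to0$ proves the other inclusion. Finally, each inequality on the right-hand side defines a closed convex set of points $q$. □

The second lemma describes the subgradient extragradient step (compare [5, 9, 11]). Given $\lambda_0>0$, $\lambda\in(0,1)$ and an arbitrary sequence $\{y^n\}\subset\mathcal H$, define

$$\begin{aligned}
z^n&=P_C(y^n-\lambda_nF(y^n)),\\
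C_n&=\{\omega\in\mathcal H:\langle y^n-\lambda_nF(y^n)-z^n,\omega-z^n\rangle\le0\},\\
t^n&=P_{C_n}(y^n-\lambda_nF(z^n)),\\
\lambda_{n+1}&=\min\left\{\lambda_n,\frac{\lambda\|y^n-z^n\|}{\|F(y^n)-F(z^n)\|}\right\}.
\end{aligned}\tag{4}$$

Here and below, a quotient with zero denominator is read as $+\infty$.

**Lemma 2.** *Let $F$ be $L$-Lipschitz continuous on $\mathcal H$, where $L>0$, and pseudomonotone with property* (W) *on $C$. Let $p\in\operatorname{Sol}(C,F)$ and, for the sequences in* (4), *put*

$$D_n=\|y^n-p\|^2-\|t^n-p\|^2.$$

*Then $D_n\ge0$ for all large $n$. Along any subsequence on which $D_n\to0$, we have $t^n-y^n\to0$. If also $y^n\rightharpoonup q$ along that subsequence, then $q\in\operatorname{Sol}(C,F)$.*

*Proof.* The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_0,\lambda/L\}$. It therefore has a positive limit, and $\theta_n:=\lambda\lambda_n/\lambda_{n+1}\to\lambda<1$.

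Fix $n$ and write $y,z,t$ for $y^n,z^n,t^n$. By (1), $p\in C\subset C_n$. We have

$$\begin{aligned}
\langle y-\lambda_nF(z)-t,\,p-t\rangle&\le0&&\text{by (1) for }C_n,\\
\langle y-\lambda_nF(y)-z,\,t-z\rangle&\le0&&\text{because }t\in C_n,\\
\lambda_n\langle F(z),\,p-z\rangle&\le0&&\text{by pseudomonotonicity.}
\end{aligned}$$

Adding these inequalities and using the definition of $\lambda_{n+1}$ gives

$$\langle y-t,p-t\rangle+\langle y-z,t-z\rangle\le\lambda_n\langle F(y)-F(z),t-z\rangle\le\theta_n\|y-z\|\,\|t-z\|.$$

By (2), twice the left-hand side equals $\|y-z\|^2+\|t-z\|^2-D_n$. Since $2rs\le r^2+s^2$, it follows that

$$D_n\ge(1-\theta_n)\left(\|y^n-z^n\|^2+\|t^n-z^n\|^2\right).\tag{5}$$

This proves the first two assertions.

Now let $D_n\to0$ and $y^n\rightharpoonup q$ along a subsequence. Along it, (5) gives $y^n-z^n\to0$, so $z^n\rightharpoonup q$ and $q\in C$. For each $c\in C$, (1) yields

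$$\langle F(y^n),c-z^n\rangle\ge\lambda_n^{-1}\langle y^n-z^n,c-z^n\rangle\to0.\tag{6}$$

By (W), $\langle F(q),c-q\rangle\ge0$. □

## 3 The Algorithm and Convergence Analysis

The assumptions are those of [9]:

- $(A_1)$ $F_1$ is Lipschitz continuous on $\mathcal H_1$ and pseudomonotone on $C$.
- $(A_2)$ $F_1$ has property (W) on $C$.
- $(A_3)$ $F_2$ is Lipschitz continuous on $\mathcal H_2$ and pseudomonotone on $Q$.
- $(A_4)$ $F_2$ has property (W) on $Q$.

By Lemma 1, they imply that $\Omega$ is closed and convex.

**Algorithm 1** (Huy, Hien and Anh [9])

**Step 0.** Fix $x^0\in\mathcal H_1$, $\mu_0,\lambda_0>0$ and $\mu,\lambda\in(0,1)$. Take $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Take $\{\delta_n\}\subset[\underline\delta,\overline\delta]$, where $\underline\delta>0$ and $\overline\delta\|A\|^2\le1$. For $n=0,1,2,\dots$, carry out Steps 1–3.

**Step 1.** In $\mathcal H_2$, set

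$$\begin{aligned}
u^n&=Ax^n,\qquad v^n=P_Q(u^n-\mu_nF_2(u^n)),\\
Q_n&=\{\omega\in\mathcal H_2:\langle u^n-\mu_nF_2(u^n)-v^n,\omega-v^n\rangle\le0\},\\
w^n&=P_{Q_n}(u^n-\mu_nF_2(v^n)),\\
\mu_{n+1}&=\min\left\{\mu_n,\frac{\mu\|u^n-v^n\|}{\|F_2(u^n)-F_2(v^n)\|}\right\}.
\end{aligned}$$

**Step 2.** In $\mathcal H_1$, set $y^n=x^n+\delta_nA^*(w^n-u^n)$, where $A^*$ is the adjoint of $A$. Obtain $z^n,C_n,t^n,\lambda_{n+1}$ from (4) with $F=F_1$.

**Step 3.** Set $x^{n+1}=\alpha_nx^0+(1-\alpha_n)t^n$.

*Remark 1.* In [9] it is required that $\overline\delta<1/(\|A\|^2+1)$, which implies our condition $\overline\delta\|A\|^2\le1$. The algorithm is otherwise unchanged, so the next theorem contains [9, Theorem 1].

**Theorem 1.** *If $(A_1)$–$(A_4)$ hold and $\Omega\ne\emptyset$, then the iterates $x^n$ of Algorithm 1 converge strongly to $x^*=P_\Omega(x^0)$.*

*Proof.* Put $a_n=\|x^n-x^*\|^2$, $d=\|x^0-x^*\|$ and

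$$D_n=\|y^n-x^*\|^2-\|t^n-x^*\|^2,\qquad E_n=\|u^n-Ax^*\|^2-\|w^n-Ax^*\|^2.$$

Both $y^n\mapsto t^n$ and $u^n\mapsto w^n$ are instances of (4). Thus Lemma 2 applies to $D_n$ with $p=x^*$, and to $E_n$ with $p=Ax^*$.

**Step 1: the dichotomy.** Since $\delta_n\|A^*\|^2=\delta_n\|A\|^2\le1$,

$$\|y^n-x^*\|^2\le a_n+2\delta_n\langle u^n-Ax^*,w^n-u^n\rangle+\delta_n\|w^n-u^n\|^2=a_n-\delta_nE_n.$$

Hence $\|t^n-x^*\|^2\le a_n-D_n-\delta_nE_n$, and (3) gives

$$a_{n+1}\le\alpha_nd^2+(1-\alpha_n)\left(a_n-D_n-\delta_nE_n-\alpha_n\|t^n-x^0\|^2\right).$$

So for every $n$, either $a_{n+1}\le(1-\alpha_n)a_n$ or

$$\|t^n-x^0\|^2+\frac{D_n+\delta_nE_n}{\alpha_n}<\frac{d^2}{1-\alpha_n}.\tag{7}$$

**Step 2: convergence.** Fix $\varepsilon>0$. We claim that, for some $N$,

$$a_{n+1}\le\max\{\varepsilon,(1-\alpha_n)a_n\}\qquad\forall n\ge N.\tag{8}$$

Suppose that this inequality fails for infinitely many $n$, and take limits along those indices only. They satisfy (7). Since $D_n,E_n\ge0$ for large $n$, $\delta_n\ge\underline\delta$ and $\alpha_n\to0$, we get

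$$D_n\to0,\qquad E_n\to0,\qquad\limsup\|t^n-x^0\|\le d.\tag{9}$$

Passing to a subsequence, we may therefore assume that $t^n\rightharpoonup q$. By Lemma 2, $t^n-y^n\to0$ and $w^n-u^n\to0$, and the latter gives $y^n-x^n\to0$. Thus $y^n\rightharpoonup q$ and $u^n=Ax^n\rightharpoonup Aq$, so $q\in\Omega$ by Lemma 2. Now (2), (9) and (1) yield

$$\begin{aligned}
\limsup\|t^n-x^*\|^2&=\limsup\left(\|t^n-x^0\|^2-d^2+2\langle x^0-x^*,t^n-x^*\rangle\right)\\
&\le2\langle x^0-x^*,q-x^*\rangle\le0.
\end{aligned}$$

Hence $x^{n+1}=\alpha_nx^0+(1-\alpha_n)t^n\to x^*$ along the subsequence. This contradicts $a_{n+1}>\varepsilon$ and proves (8).

Iterating (8), we obtain

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_N\prod_{k=N}^n(1-\alpha_k)\Big\}\qquad\forall n\ge N.$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $a_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x^n\to x^*$. □

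*Remark 2.* Assumption $(A_2)$ can be omitted if $F_1$ is monotone on $C$, and $(A_4)$ can be omitted if $F_2$ is monotone on $Q$. This covers the variant in [9, Remark 2].

*Proof.* Property (W) was used only in the last line of the proof of Lemma 2. If $F$ is monotone on $C$, then at that point we have

$$\langle F(c),c-z^n\rangle\ge\langle F(z^n),c-z^n\rangle\ge\langle F(y^n),c-z^n\rangle-L\|y^n-z^n\|\,\|c-z^n\|.$$

By (6), passing to the limit gives $\langle F(c),c-q\rangle\ge0$ for all $c\in C$. Lemma 1 shows that $q\in\operatorname{Sol}(C,F)$. □

We also recover the result of [9] on the split feasibility problem.

**Corollary 1.** *Suppose that $\Gamma=\{q\in C:Aq\in Q\}$ is nonempty, and let $x^0$, $\{\alpha_n\}$, $\{\delta_n\}$ be as in Algorithm 1. Then the iterates*

$$x^{n+1}=\alpha_nx^0+(1-\alpha_n)P_C\big(x^n+\delta_nA^*(P_Q(Ax^n)-Ax^n)\big)$$

*converge strongly to $P_\Gamma(x^0)$.*

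*Proof.* Take $F_1=0$ and $F_2=0$ in Theorem 1. Then $\Omega=\Gamma$. By (1) and the definitions of $Q_n$ and $C_n$, we have $w^n=v^n=P_Q(u^n)$ and $t^n=z^n=P_C(y^n)$. □

## 4 A Numerical Example

The following one-dimensional analogue of the example in [9] shows that the second alternative of the dichotomy cannot be discarded. Let

$$\mathcal H_1=\mathcal H_2=\mathbb R,\qquad A=I,\qquad C=Q=(-\infty,0],\qquad F_1(x)=F_2(x)=-(2+\sin x).$$

The mappings are Lipschitz continuous and negative, so $(A_1)$–$(A_4)$ hold and $\Omega=\{0\}$. Take $x^0=1$ and $\delta_n=\frac14$. Whenever $x^n>0$, the algorithm gives

$$v^n=w^n=0,\qquad y^n=\tfrac34x^n,\qquad z^n=t^n=0.$$

By induction, $x^{n+1}=\alpha_n$ for all $n$. Moreover, $d=1$ and $D_n+\delta_nE_n=\frac{13}{16}a_n$.

If $\alpha_n=\frac1{n+2}$, then $a_{n+1}=(1-\alpha_n)^2a_n$, and every iteration contracts the error. Now halve $\alpha_n$ for odd $n$, which is still an admissible choice. For every even $n\ge2$, we then have $x^{n+1}/x^n=2(n+1)/(n+2)>1$, so the error increases infinitely often. At these indices (7) holds and reads

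$$1+\frac{13(n+2)}{64(n+1)^2}<1+\frac1{n+1}.$$

## 5 Conclusion

Under its original assumptions, the theorem of Huy, Hien and Anh follows from the one-step estimate (5), the dichotomy (7), and a single extraction of a weakly convergent subsequence. Boundedness is needed only at the iterations that fail to contract the error, and there (7) supplies it. The same proof covers the monotone variant and the split feasibility problem.
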